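# A short proof that single neurons can have exponentially many local minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof, with no case distinction, of the theorem of Auer, Herbster and Warmuth that $n$ examples can give a neuron with $d$ inputs $\lfloor n/d\rfloor^d$ local minima whenever the composed loss is continuous and bounded. A separate argument raises the count to $\binom nd$, which is best possible under these hypotheses.

## 1 INTRODUCTION

A neuron with weight vector $\mathbf w\in\mathbf R^d$ and transfer function $\phi:\mathbf R\to\mathbf R$ maps a pattern $\mathbf x\in\mathbf R^d$ to $\phi(\mathbf x\cdot\mathbf w)$. Given a loss function $L$ and examples $\mathcal S=\langle(\mathbf x_t,y_t)\rangle_{1\le t\le n}$, it is trained by minimizing the error function

$$E_{\mathcal S}(\mathbf w)=\sum_{t=1}^n L(y_t,\phi(\mathbf x_t\cdot\mathbf w)).$$

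Auer, Herbster and Warmuth [AHW95, Theorem 3.4] proved that $E_{\mathcal S}$ can have $\lfloor n/d\rfloor^d$ local minima when $L(\cdot,\phi(\cdot))$ is continuous and bounded. This covers the logistic function with the square loss. We reprove their theorem in full generality, using only the intermediate and extreme value theorems.

Non-global minima of single neurons were exhibited earlier in [SS89, BRS89], and Safran and Shamir [SS16] later adapted the exponential construction to ReLU neurons. The closest argument to ours is the original one. From it we take three ideas: certifying a minimum by comparison with boundary values, placing examples at widely separated scales, and repeating a one-dimensional construction on every axis. What we remove is its central mechanism, *saturation*, which is the convergence of the loss as the neuron's input tends to infinity.

Section 2 says how minima are counted, and Section 3 contains the whole proof. Section 4, on which that proof does not depend, determines the optimal count.

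The simplification is as follows. In [AHW95] each new pattern is much larger than the old ones, so its loss must be saturated at all the old minima. Bounded functions need not saturate. The original proof therefore splits according to whether the loss of one example has finitely many local minima, deduces a limit at infinity if it does, and uses another construction if it does not. We make each new pattern much *smaller* than the old ones. The old minima then survive by continuity at zero. We put the new minimum far out, *at a point where the old error function is close to its lower limit*. That function may oscillate, but it cannot go appreciably lower anywhere nearby, so it cannot destroy the new minimum. The case distinction, the existence of the limit and the second construction all become unnecessary.

## 2 PRELIMINARIES

Every point of a plateau is a local minimum in the weak sense. To count only minima that are separated by barriers, we use a closed version of the minimum-containing sets of [AHW95].

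**Definition 2.1** A *well* of a continuous function $F:\mathbf R^d\to\mathbf R$ is a compact set containing a point at which $F$ is strictly smaller than at every boundary point of the set.

The minimum of $F$ over a well is attained, and only at interior points. Hence $k$ disjoint wells give $k$ distinct local minima.

## 3 MINIMA FOR BOUNDED LOSSES

Our hypothesis is exactly that of [AHW95].

**(P1):** The function $\phi$ is not constant. The loss $L:\phi(\mathbf R)\times\phi(\mathbf R)\to[0,\infty)$ vanishes if and only if its two arguments agree. The map $(y,z)\mapsto L(y,\phi(z))$ is bounded and continuous.

### 3.1 EACH NEW EXAMPLE ADDS A MINIMUM

**Theorem 3.1** *Assume (P1). For every $k\ge0$ there are $k$ one-dimensional examples, with a common desired output $y\in\phi(\mathbf R)$, whose error function has $k$ disjoint intervals as wells.*

We first choose $y$. Take $c$ with $\phi(c)\ne\phi(0)$. The continuous function $L(\phi(0),\phi(\cdot))$ is zero at $0$ and positive at $c$. So it takes infinitely many values between these points, and therefore so does $\phi$. Pick three points strictly between $0$ and $c$ with distinct values of $\phi$, and write them as $\alpha b,\ b,\ \beta b$ with $0<\alpha<1<\beta$. Put $y=\phi(b)$ and $f(z)=L(y,\phi(bz))$. Then $f$ is bounded and continuous, and

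$$f(1)=0,\qquad f(\alpha)>0,\qquad f(\beta)>0. \tag{1}$$

**Lemma 3.2** *If a bounded continuous function $F:\mathbf R\to\mathbf R$ has $k$ disjoint intervals as wells, then for some $s>0$ the function $G_s(w)=F(w)+f(w/s)$ has $k+1$.*

**Proof.** Let $\lambda=\liminf_{w\to+\infty}F(w)$, which is finite, and let $s\to+\infty$ along a sequence on which $F(s)\to\lambda$.

For fixed $w$ we have $G_s(w)\to F(w)+f(0)$. So the two strict inequalities that define each old well hold for $G_s$ once $s$ is large. Moreover, by (1),

$$G_s(s)=F(s)\to\lambda,\qquad \liminf G_s(\gamma s)\ge\lambda+f(\gamma)>\lambda\quad\text{for }\gamma=\alpha,\beta .$$

Thus $[\alpha s,\beta s]$ is eventually a well of $G_s$ lying to the right of the old ones. $\square$

**Proof of Theorem 3.1.** Start from $F=0$ and apply the lemma $k$ times. Each added term $f(w/s)$ is the loss on the example $(b/s,y)$. $\square$

### 3.2 MINIMA MULTIPLY ACROSS COORDINATES

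**Theorem 3.3** (Auer, Herbster and Warmuth) *Assume (P1). For all $n,d\ge1$ there are $\mathbf x_1,\dots,\mathbf x_n\in\mathbf R^d$ and $y\in\phi(\mathbf R)$ such that the error function of $\mathcal S=\langle(\mathbf x_t,y)\rangle_{1\le t\le n}$ has $\lfloor n/d\rfloor^d$ disjoint wells, and hence at least that many local minima.*

**Proof.** Let $k=\lfloor n/d\rfloor$. Theorem 3.1 gives examples $(x_1,y),\dots,(x_k,y)$ whose error function $F$ has disjoint wells $I_1,\dots,I_k$. Use the $kd$ patterns $x_t\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector, together with $n-kd$ zero patterns. Then

$$E_{\mathcal S}(\mathbf w)=F(w_1)+\dots+F(w_d)+\text{const}.$$

A minimizer of this sum over a box $I_{t_1}\times\dots\times I_{t_d}$ minimizes each term separately. So each of its coordinates is interior to the corresponding interval. All $k^d$ of these disjoint boxes are therefore wells. $\square$

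**Remark.** For the logistic function with the square loss and $k\ge 1$, the function $F$ is analytic and non-constant. Its minima are then strict, and so are the resulting minima of $E_{\mathcal S}$.

## 4 THE BEST POSSIBLE NUMBER OF MINIMA

If the patterns are allowed to leave the axes, every set of $d$ examples can have a well of its own. Améndola, Engström and Haase [AEH17, Theorem 6] similarly place a mode of a Gaussian mixture near each vertex of a generic hyperplane arrangement. We combine that picture with separated scales. For this larger count we do use saturation, and a case distinction like that of [AHW95].

**Theorem 4.1** *For $n\ge d$, Theorem 3.3 holds with $\binom nd$ in place of $\lfloor n/d\rfloor^d$.*

**Proof.** Keep $b,y,f,\alpha,\beta$ from Section 3.1.

Suppose first that $f$ fails to converge at $+\infty$ or at $-\infty$. Then it passes above and below some fixed level infinitely often, so it has infinitely many disjoint intervals as wells. The patterns $b\mathbf e_1,\dots,b\mathbf e_d$, padded with zero patterns, give infinitely many disjoint wells by the box argument above.

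Now suppose that both limits exist. Any $d$ of the vectors $\mathbf v_t=(1,t,\dots,t^{d-1})$, $1\le t\le n$, are linearly independent (Vandermonde). For $q>1$ take $\mathbf x_t=bq^t\mathbf v_t$ and write $z_t=q^t\,\mathbf v_t\cdot\mathbf w$, so that $E_{\mathcal S}=\sum_t f(z_t)$. For each $d$-element set $T\subseteq\{1,\dots,n\}$, the $z_t$ with $t\in T$ are linear coordinates on $\mathbf R^d$. In these coordinates consider the cube

$$K_T=\{\mathbf w:\ \alpha\le z_t\le\beta\ \text{ for all }t\in T\}.$$

Let $r=\min T$. For $i\notin T$ write $\mathbf v_i=\sum_{t\in T}c_t\mathbf v_t$. The coefficients do not depend on $q$, and $c_r\neq0$ by linear independence. As $q\to\infty$, uniformly on $K_T$,

$$z_i=\sum_{t\in T}c_tq^{i-t}z_t=q^{i-r}\bigl(c_rz_r+O(1/q)\bigr)\longrightarrow
\begin{cases}0&\text{if } i<r,\\ \operatorname{sign}(c_r)\,\infty&\text{if } i>r.\end{cases} \tag{2}$$

Hence $E_{\mathcal S}=\sum_{t\in T}f(z_t)+C_T+o(1)$ uniformly on $K_T$, for a constant $C_T$. The sum over $T$ is zero where all its $z_t$ equal $1$, and it is at least $\min(f(\alpha),f(\beta))>0$ on the boundary. So for large $q$ every $K_T$ is a well. By (2), for large $q$ we also have $z_i\notin[\alpha,\beta]$ on $K_T$ whenever $i\notin T$, so these wells are disjoint. $\square$

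For $n=2d$ this raises the count from $2^d$ to about $4^d/\sqrt{\pi d}$. No larger number of wells follows from (P1) alone.

**Theorem 4.2** *Let $\phi(z)=\min(1,\max(0,z))$ and $L(y,\hat y)=|y-\hat y|$, a pair satisfying (P1). For any $n$ examples in $\mathbf R^d\times[0,1]$, the error function has at most $\binom nd$ disjoint wells.*

**Proof.** We use the standard vertex argument of linear programming. The loss $|y-\phi(z)|$ equals $\min(y,y-z)$ for $z\le y$ and $\min(1-y,z-y)$ for $z\ge y$. It is thus concave on each side of $y$.

Among the minimizers of $E_{\mathcal S}$ over a given well, choose $\mathbf w$ of largest Euclidean norm. It is an interior point. Suppose some $\mathbf v\ne\mathbf 0$ is orthogonal to every pattern $\mathbf x_t$ with $\mathbf x_t\cdot\mathbf w=y_t$. Then $\tau\mapsto E_{\mathcal S}(\mathbf w+\tau\mathbf v)$ is concave near $0$ and has a local minimum at $0$, so it is constant near $0$. For small $\tau>0$, both $\mathbf w\pm\tau\mathbf v$ are minimizers in the well, and one of them has larger norm than $\mathbf w$. This is a contradiction.

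The patterns with $\mathbf x_t\cdot\mathbf w=y_t$ therefore span $\mathbf R^d$, and $\mathbf w$ is the unique solution of some $d$ of these equations. There are at most $\binom nd$ such points, and every well contains one. $\square$
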